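\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\IntSat}{\textsf{IntSat}}
\newcommand{\CutSat}{\textsf{CutSat}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\no}[1]{\overline{#1}}
\DeclareMathOperator{\dom}{dom}

\title{The Rounding Problem Is Inherent:\\
Learning Linear Constraints Cannot Replace Learning Clauses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conflict-driven solvers for Integer Linear Programming (ILP), such as
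\IntSat{} and \CutSat, learn linear constraints where a SAT solver would
learn clauses. With general integer variables, rounding can make these
constraints too weak, and several remedies have been proposed. We prove
that every remedy which only keeps linear constraints over the given
variables incurs an exponential loss. We construct programs that
resolution over bounds refutes in a linear number of steps, but whose
branch-and-cut refutations are all exponentially large, even with
arbitrary disjunctions, arbitrary coefficients and semantic cuts. The
separation holds for clauses with two bounds on non-binary variables,
and it holds for variables with three values. It fails with one such
bound, and with two values. It applies to both variants of \IntSat{}
under all heuristics, and shows that two indicator variables per integer
variable can shorten optimal branch-and-cut proofs exponentially.
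\end{abstract}

\noindent\textbf{AMS classification:} 90C10, 03F20, 68Q17

\section{Introduction}\label{intro}

What separates a modern SAT solver from plain backtracking is its
memory. Each conflict is summarised in a clause that can be reused
anywhere in the search, and this raises the power of the solver from
tree-like to general resolution \cite{PD11}. There are two natural ways
of carrying the idea over to Integer Linear Programming (ILP):
\begin{itemize}
\item \emph{clause learning} stores disjunctions of bounds, such as
$x\le 0\lor 3\le y$. This is done in lazy clause generation \cite{OSC09}
and in graph-based conflict analysis \cite{Ach07};
\item \emph{constraint learning} stores linear inequalities, as in
\CutSat{} \cite{JdM13}, \IntSat{} \cite{Nie14,NOR} and cut-based
conflict analysis \cite{Mexi}.
\end{itemize}

The second way stays within the language of ILP, and it promises more.
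When variables are binary every clause is a linear constraint, and
cutting planes are exponentially stronger than resolution
\cite{CCT87,Hak85}. With general integer variables, however, one meets
the \emph{rounding problem}: if a bound was obtained by rounding, the
constraint derived from a conflict may fail to exclude that conflict.
Jovanovi\'c and de Moura \cite{JdM13} avoid it by restricting the
decisions. Nieuwenhuis, Oliveras and Rodr\'\i guez-Carbonell \cite{NOR}
allow all decisions, and use a clause to backjump while learning a
constraint. Mexi et al.\ \cite{Mexi} overcome it for mixed binary
programs, and explain why their method does not extend to general
integers. This leaves open whether the difficulty lies in these
particular algorithms or in the decision to learn linear constraints.

Here we show that it lies in the latter. We model constraint learning
very generously: the solver may branch on any inequality, solve linear
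relaxations, and add any inequality that follows from two others, however
hard this is to verify. We then construct two families of infeasible
programs of size $k^{O(1)}$ on which every such solver needs
$2^{\Omega(k)}$ steps, although they have refutations of linear length by
clauses of bounds:
\begin{itemize}
\item in the first family, which is made of difference constraints with
big-$M$ guards, no clause needs more than \emph{two} bounds on non-binary
variables. Clauses with one such bound are linear, and \IntSat{} already
learns them;
\item in the second family every variable has at most \emph{three}
values, and all coefficients of variables are $0$, $\pm1$ or $\pm2$. With
two values, all clauses are linear.
\end{itemize}
Both families can be refuted with $2^{O(k\log k)}$ branches and no
learning at all. So on these programs the best conceivable constraint
learning saves at most a logarithmic factor in the exponent.

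The rest of the paper is organised as follows. Section~\ref{prelim} fixes
the proof systems. Section~\ref{main} places \IntSat{} among them,
defines the programs, and derives the lower bound and its consequences.
Section~\ref{future} states what remains open, and Section~\ref{conc}
discusses related work. The longer proofs are in the appendices.

\section{Preliminaries}\label{prelim}

\subsection{Integer Linear Programming}

A \emph{constraint} $C$ is an inequality $a\cdot x\le a_0$ with integer
coefficients over $n$ integer variables. Its \emph{negation} $\no C$ is
$-a\cdot x\le -a_0-1$. A \emph{bound} is a constraint $x_i\le a_0$ or
$a_0\le x_i$. A \emph{program} is a finite set of constraints that
includes a lower and an upper bound for each variable. These bounds
define its \emph{box}. Consequence and equivalence always refer to the
integer points of the box.

For a binary variable $s$, the \emph{literals} $s$ and $\no s$ are the
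bounds $1\le s$ and $s\le0$. In a linear expression, $\no s$ means $1-s$.
Logarithms are in base 2.

\subsection{Clauses of Bounds and Conflict Analysis}\label{clauses}

A \emph{clause} is a disjunction of bounds. An \emph{explanation} from a
constraint $C$ is a clause that is a consequence of $C$. The
\emph{resolution} rule infers $E\lor E'$ from $B\lor E$ and
$\no B\lor E'$, where $B$ is a bound. A \emph{resolution refutation} of a
program is a sequence of clauses ending with the empty one, in which each
clause is an explanation from one of its constraints or a resolvent of
two earlier clauses.

Let us recall what we need about \IntSat{} \cite{NOR}. It keeps a stack of
bounds, some of which are decisions. Those below the first decision form
\emph{level 0}. Each non-decision bound $B$ has a \emph{reason set} $R$
of earlier bounds, and hence a \emph{reason clause}
$B\lor\bigvee_{B'\in R}\no{B'}$. If $B$ was propagated by a constraint,
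this clause is an explanation from it.

When a constraint becomes false, conflict analysis starts from an
explanation that is false in the stack, and repeatedly resolves it with
the reason clause of the topmost bound involved. It stops when a single
bound $B_{top}$ of the last decision level is involved. The solver then
\emph{backjumps}: it pops $B_{top}$, among other bounds, and pushes
$\no{B_{top}}$ with the final resolvent as its reason clause. There are
two variants.
\begin{itemize}
\item The \emph{resolution-based} variant learns the final resolvent if
it can convert it into an equivalent constraint.
\item The \emph{hybrid} variant also maintains a constraint during the
analysis. At each iteration it tries to combine it with the reason
constraint of the resolved bound, so as to eliminate the variable of that
bound. This \emph{cut} is normalised: it is divided by the gcd of its
coefficients, and its right-hand side is rounded down. The last constraint
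is learnt. The analysis ends with an \emph{early backjump} if the
constraint propagates a bound at an earlier level.
\end{itemize}
A \emph{step} is the pushing of a bound or an iteration of conflict
analysis.

\subsection{Branch-and-Cut}

\begin{definition}\label{bc}
A \emph{branch-and-cut refutation} of a program $S$ is a binary tree in
which the two edges leaving each inner node are labelled with some
constraint $C$ and its negation $\no C$. For each leaf there must be at
most three constraints, taken from $S$ and from the path to the leaf,
that have no common integer solution in the box. The \emph{size} of the
refutation is its number of leaves.
\end{definition}

This is the stabbing planes system \cite{SP}, with semantic leaves in the
sense of \cite{FHL16}. Although it is a tree, it models constraint
learning. To learn $C$ one branches on it, refutes the side $\no C$, and
continues on the side $C$, where $C$ can be used any number of times.

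In particular, any consequence of two available constraints can be added
at the cost of one leaf. This covers linear combinations, rounding, and
all cuts derived from one or two rows and the box. A node whose linear
relaxation is infeasible can be closed with $O(n)$ leaves, by adding up a
Farkas certificate of at most $n+1$ constraints. Hence any split cut can
be added with $O(n)$ leaves too. All this may be done at any node, so
local cuts are included.

\section{The Limits of Constraint Learning}\label{main}

\subsection{The Rounding Problem}

\begin{example}\label{ex}
Let $x,z\in\{0,1,2\}$, let $y$ be binary, and consider the constraints
$x\le 2y$ and $z\le 2-2y$. Resolving their explanations $x\le0\lor y$ and
$\no y\lor z\le0$ yields $x\le 0\lor z\le 0$. The cut that eliminates $y$
is $x+z\le2$, which admits $x=z=1$. No valid constraint on $x$ and $z$ can
do better, because $(1,1)$ is the midpoint of $(2,0)$ and $(0,2)$.
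\end{example}

Such an example does not imply a loss of efficiency. The solver may learn
several constraints, mention other variables, or find a completely
different proof. In two cases there is certainly no loss, thanks to the
conversion of clauses used in \cite{NOR}.

\begin{lemma}\label{easy}
Suppose that a program has a resolution refutation with $t$ clauses, each
containing at most one bound on a non-binary variable. Then it has a
branch-and-cut refutation of size $O(t)$. In particular, this holds if all
variables are binary.
\end{lemma}

\begin{proof}
If the $l_i$ are literals, then $\bigvee_i l_i$ is equivalent to
$1\le\sum_i l_i$, and $\bigvee_i l_i\lor x\le a_0$ is equivalent to
$x\le a_0+M\sum_i l_i$ for large $M$. Lower bounds are symmetric. So each
clause is a constraint that follows from at most two earlier ones.
\end{proof}

\subsection{From \IntSat{} to Branch-and-Cut}

\IntSat{} does handle clauses that are not linear, namely the reason
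clauses of its backjumps. They do not take it beyond
Definition~\ref{bc}, because above level 0 each of them leaves the stack
as soon as it has been resolved upon.

\begin{theorem}\label{sim}
If either variant of \IntSat{} reports infeasibility of a program in $t$
steps, then the program has a branch-and-cut refutation of size $O(nt)$.
This holds for all decisions, propagation orders, restarts and cleanups,
and also if cuts are replaced by arbitrary linear consequences of their
two premises.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:intsat}.
\end{proof}

\subsection{The Programs}\label{programs}

Our programs say that a value is copied along a path, starts at zero, and
ends away from zero. Let $k\ge256$ be a power of two, and set
\[
L=k+2,\qquad W=k^2,\qquad m=k^{17},\qquad K=k^{10k}.
\]
No attempt is made to optimise these parameters. The value is a vector of
$w$ integers in $[-D,D]$, where
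\[
(w,D)=(1,\,2K)\ \text{ in the program } P_k,\qquad
(w,D)=(\log K,\,1)\ \text{ in the program } Q_k .
\]

Let $V=[L]\times[W]$ be a set of \emph{nodes}, arranged in $L$
\emph{layers}. If $v$ lies in layer $\ell<L$ and $j\in[W]$, we write
$v^j$ for the node $(\ell+1,j)$. Each node $v$ has $m$ \emph{copies}
$(v,c)$. Each copy has a binary \emph{selector} $s_{v,c}$, binary
\emph{pointers} $p_{v,c,j}$ for $j\in[W]$, and variables
$x_{v,c,i}\in[-D,D]$ for $i\in[w]$. In $Q_k$ there are also binary
\emph{signs} $r_{v,j,i}$. Since $W\ge2w$, we can fix a surjection
$j\mapsto(i_j,\sigma_j)$ from $[W]$ onto $[w]\times\{-1,1\}$.

For literals $g_1,\dots,g_t$ and a linear expression $e$ that is at most
$2D$ in the box, $g_1\land\dots\land g_t\to e\le0$ denotes the constraint
$e\le 2D\sum_i\no{g_i}$, which is equivalent to that implication. A
guarded equation stands for two such constraints. Besides the bounds of
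the box, the constraints are the following, for all values of the
indices and with $u=v^j$:
\begin{align}
&\textstyle 1\le\sum_c s_{v,c},\qquad 1\le\sum_j p_{v,c,j}
  &&\text{for all } v,\label{cover}\\
&s_{v,c}\to x_{v,c,i}=0
  &&\text{for $v$ in layer } 1,\label{start}\\
&s_{v,c}\land p_{v,c,j}\land s_{u,c'}\land\no{r_{v,j,i}}
  \to x_{v,c,i}=x_{u,c',i}
  &&\text{for $v$ not in layer } L,\label{plus}\\
&s_{v,c}\land p_{v,c,j}\land s_{u,c'}\land r_{v,j,i}
  \to x_{v,c,i}=-x_{u,c',i}
  &&\text{for $v$ not in layer } L,\label{minus}\\
&s_{v,c}\land p_{v,c,j}\to 1\le\sigma_j\,x_{v,c,i_j}
  &&\text{for $v$ in layer } L.\label{stop}
\end{align}
In $P_k$ the guard $\no{r_{v,j,i}}$ and the constraints \eqref{minus} are
omitted. Both programs can be written down in time $k^{O(1)}$.

Our main result is the following.

\begin{theorem}\label{thm}
Let $S$ be $P_k$ or $Q_k$, with $k$ sufficiently large. The following
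hold:
\begin{enumerate}
\item $S$ has a resolution refutation whose number of clauses is linear
in the number of constraints. For $P_k$, each clause contains at most two
bounds on non-binary variables.
\item Every branch-and-cut refutation of $S$ has size at least $2^{k/6}$.
\item $S$ is refuted by a tree with $2^{O(k\log k)}$ leaves that branches
on binary variables and closes its leaves by bound propagation.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of claims 1 and 3]
Going from layer $L$ to layer 1, we derive the clauses
\[
N_{v,c}:\qquad \no{s_{v,c}}\ \lor\ \bigvee_{i\in[w]}
\bigl(x_{v,c,i}\le-1\ \lor\ 1\le x_{v,c,i}\bigr).
\]
In layer $L$, it suffices to resolve the clauses \eqref{stop} with
$\bigvee_j p_{v,c,j}$.

For $v$ in another layer, fix $c,j,c'$ and let $u=v^j$ and
$G=\no{s_{v,c}}\lor\no{p_{v,c,j}}\lor\no{s_{u,c'}}$. In $P_k$, the
constraints \eqref{plus} have the explanations
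\[
G\lor x_{u,c',i}\le0\lor1\le x_{v,c,i}
\qquad\text{and}\qquad
G\lor 0\le x_{u,c',i}\lor x_{v,c,i}\le-1 .
\]
Resolving $N_{u,c'}$ with them replaces the two bounds on $x_{u,c',i}$,
one at a time, by the two bounds on $x_{v,c,i}$. In $Q_k$ we do this once
with \eqref{plus} and once with \eqref{minus}, resolve the results on
$r_{v,j,i}$, and go on to the next $i$. After $O(w)$ steps we have
$\no{s_{u,c'}}\lor\no{p_{v,c,j}}\lor N_{v,c}$. Resolving these clauses
with $\bigvee_{c'}s_{u,c'}$, and then with $\bigvee_jp_{v,c,j}$, gives
$N_{v,c}$.

Finally, for a node $v$ in layer 1, explanations from \eqref{start}
reduce $N_{v,c}$ to $\no{s_{v,c}}$, and $\bigvee_cs_{v,c}$ yields the
empty clause. We have spent $O(1)$ clauses per constraint, and none has
more than $2w$ bounds on non-binary variables.

For claim 3, start at a node $v$ of layer 1. Branch to find the first $c$
with $s_{v,c}=1$ and the first $j$ with $p_{v,c,j}=1$, and move to $v^j$.
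In layer $L$ the pointer names a coordinate $i$. In $Q_k$, branch also on
the $L-1$ signs of that coordinate along the path. Propagation now carries
the value 0 from \eqref{start} to \eqref{stop}, which becomes false. There
are at most $(2(m+1)(W+1))^L$ leaves.
\end{proof}

The next two subsections are devoted to claim 2.

\subsection{From Branch-and-Cut to Comparison Circuits}\label{circuits}

A \emph{splitting} of a program consists of two disjoint finite non-empty
sets $\cA$ and $\cB$, with vectors $y(\alpha)\in\Z^n$ for $\alpha\in\cA$
and $z(\beta)\in\Z^n$ for $\beta\in\cB$, such that every sum
$y(\alpha)+z(\beta)$ lies in the box. For a constraint $C$ of the form
$a\cdot x\le a_0$, let
\[
C(\alpha)=a\cdot y(\alpha),\qquad C(\beta)=a_0-a\cdot z(\beta).
\]
Then $y(\alpha)+z(\beta)$ violates $C$ if and only if
$C(\alpha)>C(\beta)$.

\begin{definition}
Let $S$ be a finite list of constraints. A \emph{wire} is a function from
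$\Z^S$ to some totally ordered set. The \emph{inputs} are the coordinates
$\gamma\mapsto\gamma_C$, for $C\in S$. A \emph{comparison circuit} is a
sequence of wires, called \emph{gates}. Each gate $g$ has at most three
\emph{predecessors} among the inputs and the earlier gates, and whenever
$g(\gamma)>g(\gamma')$, some predecessor $h$ has $h(\gamma)>h(\gamma')$.
The last gate, the \emph{output}, takes values in $\{0,1\}$.
\end{definition}

This is a convenient form of monotone real circuits \cite{Pud97,HP18}. We
write $g(\alpha)$ for the value of the wire $g$ at $(C(\alpha))_{C\in S}$,
and similarly $g(\beta)$. A circuit \emph{separates} the splitting if its
output is 1 on all of $\cA$ and 0 on all of $\cB$. The next lemma adapts
the interpolation theorem of Gl\"aser and Pfetsch \cite{GP24} to our
setting.

\begin{lemma}\label{interp}
Let $q=\lceil\log(|\cA|+1)\rceil$. If a program has a branch-and-cut
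refutation of size $T$, then a comparison circuit with at most
$T^{\log(4q+1)}$ gates separates the splitting.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:interp}.
\end{proof}

\subsection{The Lower Bound}\label{lower}

We split each vector $x_{v,c}\in\Z^w$ as $\eta-\xi$, with $\xi\in\cX$ and
$\eta\in\cY$. We also need a group operation $\oplus$, with subtraction
$\ominus$, and a set $\cD$ of differences:
\begin{itemize}
\item for $P_k$, let $\oplus$ be integer addition,
$\cX=\{0,\dots,K-1\}$, $\cD=\{1-K,\dots,K-1\}$ and
$\cY=\{1-K,\dots,2K-2\}$;
\item for $Q_k$, let $\oplus$ be coordinatewise addition modulo 2, and
$\cX=\cD=\cY=\{0,1\}^w$.
\end{itemize}
In both cases $|\cX|=K$, $|\cY|\le3K$, $\cD=\cX\ominus\cX$ and
$\cY=\cX\oplus\cD$.

An element $\alpha\in\cA$ assigns to each \emph{node} $v$ a pair
$(c_v,\xi_v)\in[m]\times\cX$. An element $\beta\in\cB$ assigns to each
\emph{copy} $(v,c)$ a \emph{label}
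$\beta(v,c)=(j_{v,c},\eta_{v,c})\in[W]\times\cY$. The point
$y(\alpha)+z(\beta)$ is given by
\[
s_{v,c}=1\iff c=c_v,\qquad
p_{v,c,j}=1\iff j=j_{v,c},\qquad
x_{v,c}=\eta_{v,c}-\xi_v ,
\]
where the subtraction is in $\Z^w$. In $Q_k$, moreover, $r_{v,j,i}$ is
coordinate $i$ of $\xi_v\oplus\xi_{v^j}$. Each variable is a function of
$\alpha$ plus a function of $\beta$, and respects its bounds, so this is a
splitting.

\begin{theorem}\label{circuitlb}
For sufficiently large $k$, every comparison circuit that separates this
splitting of $P_k$ or $Q_k$ has more than $k^k$ gates.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

The idea is as follows. We show that, in a small circuit, the event
$g(\alpha)>g(\beta)$ can be blamed on at most $k$ nodes. These nodes miss
a layer, so those beyond that layer are cut off from \eqref{start}, and
their values can be shifted away from zero by a common amount. Among all
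the possible shifts, only the one that maximises $g$ cannot be exchanged
for another, and that is an exponentially rare event. So a single
comparison cannot remember that a value is zero. The negation of
$N_{v,c}$ can, because it bounds the value from both sides.

\begin{proof}[Proof of claim 2 of Theorem~\ref{thm}]
As $|\cA|=(mK)^{LW}$, we have $q=O(k^4\log k)$, and $4q+1\le k^6$ for
large $k$. Lemma~\ref{interp} and Theorem~\ref{circuitlb} give
$T^{6\log k}>k^k$, that is, $T>2^{k/6}$.
\end{proof}

\subsection{Consequences}

Theorems~\ref{sim} and~\ref{thm} immediately give the following.

\begin{corollary}
Every run of either variant of \IntSat{} on $P_k$ or $Q_k$ takes
$2^{\Omega(k)}$ steps.
\end{corollary}

The same is true of any other solver whose runs translate into
Definition~\ref{bc} with polynomial overhead. This includes all solvers
that produce cutting planes proofs, as \CutSat{} does, and LP-based
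branch-and-cut with split cuts. A small change of formulation removes the
obstacle.

\begin{corollary}\label{binarise}
For each non-binary variable $x$ of $P_k$ or $Q_k$, add two binary
variables $b^+$ and $b^-$, with the constraints
\[
b^+\to1\le x,\qquad \no{b^+}\to x\le0,\qquad
b^-\to x\le-1,\qquad \no{b^-}\to0\le x .
\]
The resulting program has a branch-and-cut refutation of size linear in
its number of constraints.
\end{corollary}

\begin{proof}
In the refutation of claim 1, replace each bound on a non-binary variable
by the corresponding literal. Every clause is now a constraint. An
explanation is derived by replacing its at most two non-binary bounds one
at a time. The intermediate clause is linear, as in Lemma~\ref{easy}, and
each replacement is a consequence of two constraints.
\end{proof}

Finally, it is asked in \cite{NOR} whether the cuts of \IntSat{} could let
it outperform SAT solvers on formulas without short resolution proofs. If
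the formula is given as clauses, they cannot. This is an observation of
Hooker \cite{Hoo88} (see also \cite{VEG18}), and we merely check that it
survives when the learnt constraints are not conflicting.

\begin{lemma}\label{cnf}
Suppose that all variables are binary and that all constraints other than
the box have the form $1\le\sum_i l_i$, for literals $l_i$ on distinct
variables. If either variant of \IntSat{} reports infeasibility in $t$
steps, then there is a resolution refutation of these clauses with $O(t)$
inferences.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:intsat}.
\end{proof}

\section{Future Work}\label{future}

\subsection{Small Domains and Short Clauses}

The programs $P_k$ need only two non-binary bounds per clause, but have
exponentially large domains. The programs $Q_k$ have three values per
variable, but our refutation has $\Theta(k\log k)$ non-binary bounds per
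clause. We have not been able to reach both extremes at once. Our argument
loses a fraction of $\cA$ of order at least $1/K$ at each gate, so it
needs exponentially many shifts.

\subsection{Auxiliary Variables}

The lower bound does not cover solvers that store clauses of bounds,
introduce variables, or discard solutions by symmetry or dominance.
Corollary~\ref{binarise} shows that a few indicator variables can be
enough. Our upper bounds only assert that short proofs exist, and it
remains to find good heuristics for choosing the bounds that deserve an
indicator.

\section{Related Work and Conclusions}\label{conc}

Stabbing planes were introduced in \cite{SP}, where they are shown to be
equivalent to the tree-like version of Kraj\'\i\v cek's resolution over
linear inequalities \cite{Kra98}. Their relation to cutting planes and
branch-and-cut is studied in \cite{DT20,FGI21}. Gl\"aser and Pfetsch
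\cite{GP24} proved lower bounds for arbitrary disjunctions and
coefficients, and the binary search in Appendix~\ref{app:interp} is their
idea. Their programs are binary, and so they are hard for clause learning
as well. The effect of binarisation on split closures is studied in
\cite{DGH18}.

A bound on the sum of two binary variables expresses a conjunction. The
result on $Q_k$ is therefore close to the separation of
$\mathrm{Res}(2)$ from systems with monotone interpolation, due to
Atserias, Bonet and Esteban \cite{ABE02}, where the upper bound is
quasi-polynomial. We expect that \cite{GP24}, together with the lifting
theorem of \cite{GGKS} and formulas having short but only wide resolution
proofs \cite{BG01}, gives another route to a separation for three values.
These routes rely on clauses with many non-binary bounds. We know of no
earlier separation with a constant number of them, as in $P_k$.

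Appendix~\ref{app:lower} uses Razborov's approximation method
\cite{Raz85}. The copies play the role of the index gadget
\cite{RM99,GGKS}, and they are handled with robust sunflowers
\cite{Ros14,LMMPZ}. Carrying information along a path is reminiscent of
coloured local search \cite{KST07}, and equality as a gadget or as a
primitive of protocols appears in \cite{dR20,Fol23}. What we add is the
shifting of the part of a term that is cut off from the first layer.

In conclusion, beyond binary variables, learning linear constraints is not
a generalisation of learning clauses. Each can be exponentially better
than the other, as the pigeon-hole formulas and Theorem~\ref{thm} show. A
solver that aims at the strength of both has to remember more than linear
inequalities over its input variables.

\appendix

\section{Proofs of the Results on \IntSat}\label{app:intsat}

\begin{proof}[Proof of Theorem~\ref{sim}]
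Call a constraint \emph{available} at a node of a branch-and-cut tree if
it belongs to the program or labels an edge on the path to the node.

Suppose that a clause $E$ has a tree-like resolution derivation whose $l$
leaves are explanations from available constraints, and that available
bounds falsify $E$. Then the node can be closed with $O(nl)$ leaves.
Indeed, we follow the derivation from its root and branch on the resolved
bounds, so that each branch ends up falsifying an explanation from some
constraint $C$. Either two available bounds are then contradictory, or $C$
has no solution within the available bounds. In the latter case, adding to
$C$ multiples of at most $n$ of these bounds, one at a time, gives a false
constraint without variables.

We now follow the run and grow a main branch, with two invariants.
\begin{enumerate}
\item All cuts, learnt constraints and bounds of level 0 obtained so far
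are available at the end of the main branch.
\item For each non-decision bound above level 0, we store a tree-like
derivation of its reason clause from explanations of available
constraints.
\end{enumerate}
A cut is added to the main branch at the cost of one leaf. A bound pushed
by propagation or by an early backjump gets a derivation consisting of one
new leaf.

In an ordinary backjump, we join one new leaf, for the conflict, with the
stored derivations of the resolved bounds. These bounds are resolved in
decreasing order of height, so each is resolved once and all lie above
$B_{top}$. Hence the backjump pops them all, and no stored derivation is
ever duplicated.

If the final resolvent $E$ is learnt as an equivalent constraint $C$, we
branch on $C$. The negations of the bounds of $E$ are consequences of
$\no C$, and at most $2n$ of them suffice to falsify $E$. So the side
$\no C$ can be closed using the derivation of $E$. From then on $E$ is an
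explanation from $C$, and we replace its derivation by one new leaf.
Similarly, when a bound $B$ is pushed at level 0, we branch on $B$. Its
reason clause is falsified on the side $\no B$, which we close using the
derivation of that clause. The final conflict, at level 0, closes the main
branch. Restarts only discard stored derivations, and cleanups can be
ignored.

In total $O(t)$ derivation leaves are created, and each is used at most
once, at cost $O(n)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{cnf}]
Write each constraint as $\delta\le\sum_ia_il_i$, with positive integers
$a_i$ and literals on distinct variables, and call $\delta$ its
\emph{degree}. A constraint of degree at most 0 holds throughout the box,
and one of degree 1 is equivalent to $\bigvee_il_i$.

Consider a cut between constraints of degrees $\delta,\delta'\le1$, which
eliminates opposite literals with coefficients $a$ and $a'$. As the result
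is normalised, we may take the multipliers $\lambda,\lambda'$ to be
coprime. Then $\lambda a=\lambda'a'\ge\lambda\lambda'$, and the sum has
degree at most
\[
\lambda\delta+\lambda'\delta'-\lambda a\ \le\
\lambda+\lambda'-\lambda\lambda'\ \le\ 1 .
\]
Its degree can be 1 only if $\delta=\delta'=1$ and no other literals
cancel, in which case the sum is equivalent to the resolvent.
Normalisation preserves both degree 1 and degree at most 0.

By induction, every cut is trivial or equivalent to a resolvent of earlier
clauses. So each propagation and each conflict is caused by a clause
already derived. Conflict analysis on reason clauses, and the final
conflict at level 0, take $O(1)$ inferences of resolution or weakening per
step. Weakenings can be removed as usual.
\end{proof}

\section{Proof of Lemma~\ref{interp}}\label{app:interp}

Keep the box and the splitting fixed. For a list $S$ of constraints, call
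$\gamma\in\Z^S$ \emph{high for $\alpha$} if $C(\alpha)\le\gamma_C$ for all
$C\in S$, and \emph{low for $\beta$} if $\gamma_C\le C(\beta)$ for all
$C\in S$. Let $e=\log(4q+1)$. We show by induction that a refutation of
$S$ of size $T$ gives a circuit with at most $T^e$ gates, whose output is
1 on all high vectors and 0 on all low vectors.

If $T=1$, take the at most three constraints of the leaf. We use a single
gate, which is 1 if some $\alpha$ has $C(\alpha)\le\gamma_C$ for each of
them. It is monotone in these inputs, and it is 1 on high vectors. If it
were 1 on a vector that is low for $\beta$, then $y(\alpha)+z(\beta)$
would satisfy those constraints, which is impossible.

Otherwise, let the root branch on $C$. Let the sides $C$ and $\no C$ have
sizes $T_1$ and $T_2$, with $T_1\le T_2$ by symmetry. By induction they
give circuits $\Phi_1(\gamma,t)$ and $\Phi_2(\gamma,t')$, where $t$ and
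$t'$ are the inputs for $C$ and $\no C$. Note that
\[
\no C(\alpha)=-C(\alpha),\qquad \no C(\beta)=-C(\beta)-1 .
\]
Choose integers $t_0>t_1>\dots>t_{2^q-1}$ such that every $C(\alpha)$ is
among $t_1,\dots,t_{2^q-1}$, and $t_0$ exceeds every $C(\beta)$. Starting
from $\rho=0$, perform the updates
\[
\rho\ \leftarrow\ \rho+2^j\,\Phi_1(\gamma,t_{\rho+2^j})
\qquad\text{for } j=q-1,\dots,0,
\]
and output $\Phi_2(\gamma,-t_\rho)$.

Suppose that $\gamma$ is high for $\alpha$, and let $C(\alpha)=t_i$. Every
call to $\Phi_1$ with index at most $i$ returns 1, so $i<\rho+2^j$ after
round $j$. At the end $\rho\ge i$, that is, $-t_\rho\ge\no C(\alpha)$, and
the output is 1. Suppose now that $\gamma$ is low for $\beta$. At the end
either $\rho=0$ or $\Phi_1(\gamma,t_\rho)=1$. In both cases
$t_\rho>C(\beta)$, that is, $-t_\rho\le\no C(\beta)$, and the output is 0.

It remains to implement round $j$, given a wire for the current $\rho$.
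Let $U$ consist of the input $t$ and the gates of $\Phi_1$ reachable from
it. Gates outside $U$ are copied unchanged. Set $\hat t=\rho$, and replace
each gate $g\in U$ by the pair
\[
\hat g=\bigl(\rho,\ g(\gamma,t_{\rho+2^j})\bigr),
\]
ordered lexicographically. The predecessors of $\hat g$ are those of $g$,
with each $h\in U$ replaced by $\hat h$.

Suppose that $\hat g(\gamma)>\hat g(\gamma')$. If
$\rho(\gamma)>\rho(\gamma')$, then $\hat h(\gamma)>\hat h(\gamma')$ for
every predecessor $h\in U$ of $g$, and there is at least one. Otherwise
$\rho$, and hence $t$, is the same at $\gamma$ and $\gamma'$. Then some
predecessor of $g$ other than $t$ is larger at $\gamma$, and so is its
replacement. Thus $\hat g$ is a legal gate.

As $\rho$ is a multiple of $2^{j+1}$, its new value is an increasing
function of the pair $(\rho,\Phi_1)$, and takes one more gate. The initial
$\rho$ and the final $-t_\rho$ take one gate each. So the number of gates
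is at most
\[
q(T_1^e+1)+2+T_2^e\ \le\ (2^e-1)T_1^e+T_2^e\ \le\ (T_1+T_2)^e .
\]
The last inequality holds because $(T_1+T_2)^e-T_2^e$ increases with
$T_2$, and $T_2\ge T_1$.\qed

\section{Proof of Theorem~\ref{circuitlb}}\label{app:lower}

We treat $P_k$ and $Q_k$ together. Probabilities refer to the uniform
distributions on $\cA$ and $\cB$. Set
\[
\pi=\frac1{W|\cY|},\qquad \kappa=k^6K,\qquad
\text{so that}\quad \kappa\pi\ge k^4/3 .
\]

A \emph{term} $Z$ assigns a pair $(c_v,\xi_v)\in[m]\times\cX$ to each node
of a set $\dom Z\subseteq V$. Its \emph{size} is $|Z|=|\dom Z|$. The
elements of $\cA$ are the terms with domain $V$, and $Z\subseteq Z'$ means
that $Z'$ extends $Z$.

\begin{definition}
Let $Z$ be a term and $\beta\in\cB$. For $v\in\dom Z$, write
$\beta(v,c_v)=(j_v,\eta_v)$ and $d_v=\eta_v\ominus\xi_v$. If $v$ is not in
layer $L$, call $v^{j_v}$ its \emph{successor}. We say that $\beta$
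\emph{fits} $Z$ if the following hold for the nodes of $\dom Z$:
\begin{enumerate}
\item[(F1)] $d_v\in\cD$, and $d_v=0$ if $v$ is in layer 1;
\item[(F2)] the successors are distinct, and $d_u=d_v$ if the successor
$u$ of $v$ lies in $\dom Z$;
\item[(F3)] if $v$ is in layer $L$, then
$\sigma_j(\eta_v-\xi_v)_{i_j}\ge1$ for $j=j_v$. In particular, $d_v\ne0$.
\end{enumerate}
It \emph{fits strongly} if also $d_v\ne0$ for all $v\in\dom Z$ in layer
$L-1$.
\end{definition}

Note that if $\beta$ fits a term, then it fits all its subterms.

\begin{lemma}\label{inputs}
For every constraint $C$ of the program and every $\alpha$ there is a term
$Z\subseteq\alpha$ of size at most 2 such that no $\beta$ with
$C(\beta)<C(\alpha)$ fits $Z$.
\end{lemma}

\begin{proof}
The point $y(\alpha)+z(\beta)$ always satisfies \eqref{cover} and the
bounds of the box. For any other constraint, let $Z$ be the restriction of
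$\alpha$ to the nodes that it mentions. Suppose that $\beta$ fits $Z$ and
that the guards are true. Then \eqref{start} and \eqref{stop} follow from
(F1) and (F3).

For \eqref{plus} and \eqref{minus} we have $d_u=d_v$ by (F2). In $P_k$
this is the required equation. In $Q_k$ it says that $x_{v,c,i}$ and
$x_{u,c',i}$ are both zero or both non-zero. In the second case they equal
$1-2(\xi_v)_i$ and $1-2(\xi_u)_i$, which are equal if $r_{v,j,i}=0$ and
opposite otherwise. So $C$ is satisfied.
\end{proof}

\begin{lemma}\label{extend}
Let $\dom Z\subseteq I\subseteq V$ with $|I|\le3k$. Fix labels for the
copies in $Z$ with which $\beta$ fits $Z$ strongly. Then there are
injective maps $\lambda_v\colon\cX\to[W]\times\cY$, for
$v\in I\setminus\dom Z$, with the following property. If
$\tau\supseteq Z$ has domain $I$, and $\beta(v,c_v)=\lambda_v(\xi_v)$ for
each of its new pairs $(c_v,\xi_v)$, then $\beta$ fits $\tau$.
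\end{lemma}

\begin{proof}
Let $v\in I\setminus\dom Z$. If $v$ is the successor of some
$v'\in\dom Z$, which is unique by (F2), set $d_v=d_{v'}$. Otherwise, let
$d_v$ be a non-zero element of $\cD$ if $v$ is in layer $L$, and 0 if it
is not. Then $d_v=0$ in layer 1 and, by strong fit, $d_v\ne0$ in layer
$L$.

Set $\lambda_v(\xi)=(j,\xi\oplus d_v)$, with $j$ chosen as follows. In
layer $L$ the integer vector $(\xi\oplus d_v)-\xi$ is non-zero, and we
take a $j$ that satisfies (F3). For the other nodes, one after another, we
take a $j$ independent of $\xi$ such that $v^j$ lies outside $I$ and is
not yet a successor. This excludes at most $6k<W$ values. Conditions
(F1)--(F3) now hold by construction.
\end{proof}

Taking $Z$ empty in this lemma, we obtain
\begin{equation}\label{fitprob}
\Pr_\beta[\beta\text{ fits }\tau]\ge\pi^k
\qquad\text{for every term $\tau$ of size at most } k .
\end{equation}

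\begin{definition}
Let $|Z|\le k$ and $\dom Z\subseteq I\subseteq V$ with $|I|=3k$. A
\emph{sunflower} on $I$ with \emph{core} $Z$ is a non-empty set
$X\subseteq\cA$ of extensions of $Z$ such that each term $Y$ with
$\dom Y\subseteq I\setminus\dom Z$ is extended by at most
$\kappa^{-|Y|}|X|$ members of $X$.
\end{definition}

We use Janson's inequality \cite{Jan90} in the following form. Let $R$
contain each element of a finite set independently, let
$(R_\alpha)_{\alpha\in X}$ be an indexed family of non-empty subsets, and
put
\[
\mu=\sum_\alpha\Pr[R_\alpha\subseteq R],\qquad
\nu=\sum_{(\alpha,\alpha'):\,R_\alpha\cap R_{\alpha'}\ne\emptyset}
\Pr[R_\alpha\cup R_{\alpha'}\subseteq R],
\]
where the pairs with $\alpha=\alpha'$ are included. Then $R$ contains no
$R_\alpha$ with probability at most $\exp(-\mu^2/(2\nu))$.

\begin{lemma}\label{robust}
Let $X$ be a sunflower on $I$ with core $Z$. The probability that $\beta$
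fits $Z$ strongly, but fits no $\alpha|_I$ with $\alpha\in X$, is at most
$\exp(-k^3/36)$.
\end{lemma}

\begin{proof}
Condition on labels for the copies in $Z$ that give a strong fit, and take
the maps of Lemma~\ref{extend}. With $v$ ranging over $I\setminus\dom Z$,
let $R$ be the set of triples $(v,c,\xi)$ such that
$\beta(v,c)=\lambda_v(\xi)$, and let $R_\alpha$ be the set of triples
$(v,c_v,\xi_v)$ of $\alpha$. It suffices to bound the probability that $R$
contains no $R_\alpha$.

Each triple lies in $R$ with probability $\pi$. Different copies are
independent, while the triples of one copy exclude each other. We make the
latter independent too, one copy at a time, and claim that this can only
increase the probability of failure. Indeed, each $R_\alpha$ has at most
one triple in the copy. So, given the other copies, success is either
certain or amounts to $R$ containing one of $l$ specific triples. The
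probability of that changes from $l\pi$ to $1-(1-\pi)^l\le l\pi$.

Now Janson's inequality applies. With $b=|I|-|Z|$ we have $\mu=|X|\pi^b$.
For each $\alpha$, at most $\binom bi\kappa^{-i}|X|$ members $\alpha'$ have
$|R_\alpha\cap R_{\alpha'}|=i$. Hence
\[
\frac{\nu}{\mu^2}\ \le\ \sum_{i=1}^b\binom bi(\kappa\pi)^{-i}
\ \le\ \exp\Bigl(\frac{3k}{\kappa\pi}\Bigr)-1
\ \le\ \frac{6k}{\kappa\pi}\ \le\ \frac{18}{k^3}.\qedhere
\]
\end{proof}

\begin{lemma}\label{find}
If $|I|=3k$, then every $X\subseteq\cA$ of probability greater than
$k^{-11k}$ contains a sunflower on $I$.
\end{lemma}

\begin{proof}
Let $X_Z$ be the set of members of $X$ that extend $Z$. Choose a maximal
term $Z$ with $\dom Z\subseteq I$ and $|X_Z|\ge\kappa^{-|Z|}|X|$. The
empty term qualifies, so $Z$ exists. Then
\[
(mK)^{-|Z|}\ \ge\ \Pr[X_Z]\ >\ \kappa^{-|Z|}k^{-11k}.
\]
Since $mK/\kappa=k^{11}$, we get $|Z|<k$. By maximality, each non-empty
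$Y$ with $\dom Y\subseteq I\setminus\dom Z$ satisfies
$|X_{Z\cup Y}|<\kappa^{-|Z|-|Y|}|X|\le\kappa^{-|Y|}|X_Z|$. So $X_Z$ is a
sunflower with core $Z$.
\end{proof}

Let $\emptyset\ne J\subseteq\dom Z$. A \emph{$J$-shift} of $Z$ is a term
obtained by replacing $\xi_v$ with $\xi_v\oplus\Delta\in\cX$ for all
$v\in J$, where $\Delta\ne0$ is the same for all of them. A term and its
$J$-shifts form a \emph{$J$-line}, and these lines partition the terms
with a given domain.

The number of $J$-lines is at most $|J|/K$ times the number of those
terms. For $Q_k$ this is because each line has $K$ members. For $P_k$ it
is because each line has a member with $\xi_v=0$ for some $v\in J$.

\begin{lemma}\label{shift}
Let $|Z|\le k$, and suppose that $\beta$ fits $Z$, but not strongly. Then
there is a non-empty $J\subseteq\dom Z$ such that $\beta$ fits every
$J$-shift of $Z$ strongly.
\end{lemma}

\begin{proof}
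Some node of $\dom Z$ in layer $L-1$ has $d_v=0$. The at most $k-1$ other
nodes miss some layer $\ell\le L-2=k$. Let $J$ consist of the nodes of
$\dom Z$ beyond layer $\ell$ with $d_v=0$.

A $J$-shift changes all these $d_v$ to one and the same non-zero element
of $\cD$, and does not change any successor. Since $J$ has no node in
layers 1 and $L$, conditions (F1) and (F3) are preserved. If a node and
its successor both lie in $\dom Z$, then they are on the same side of
layer $\ell$ and have the same difference. So both or neither belong to
$J$, and (F2) is preserved. Finally, no zero difference is left in layer
$L-1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{circuitlb}]
Suppose that a separating circuit has at most $k^k$ gates. We process its
gates in order, discarding some elements of $\cA$ and $\cB$ at each one.
We maintain the following invariant for all inputs and processed gates
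$g$:
\begin{quote}
for every surviving $\alpha$ there is a term $Z_g(\alpha)\subseteq\alpha$
of size at most $k$ such that no surviving $\beta$ with
$g(\beta)<g(\alpha)$ fits $Z_g(\alpha)$.
\end{quote}
It holds for the inputs by Lemma~\ref{inputs}, and discarding elements
preserves it.

Let $g$ be the next gate. For each surviving $\alpha$, choose a set
$I(\alpha)$ of $3k$ nodes that contains $\dom Z_h(\alpha)$ for all
predecessors $h$ of $g$. By the definition of a gate, the elements that
have survived so far satisfy
\begin{equation}\label{wide}
g(\beta)<g(\alpha)\quad\Longrightarrow\quad
\beta\text{ does not fit }\alpha|_{I(\alpha)} .
\end{equation}

Call a sunflower $X$ on $I$ \emph{admissible} if all its members $\alpha$
have survived so far and have $I(\alpha)=I$. Its \emph{height} is
$\min_{\alpha\in X}g(\alpha)$. From now on, a \emph{core} is the core of
some admissible sunflower. For each core $Z$, fix an admissible sunflower
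$X(Z)$ with core $Z$ of maximum height, and call this height $H(Z)$.

A core $Z$ is a \emph{peak} if, for some non-empty $J\subseteq\dom Z$, no
$J$-shift $Z'$ of $Z$ is a core with $H(Z')\ge H(Z)$. We now discard:
\begin{enumerate}
\item[(a)] each $\alpha$ that extends no core $Z$ with
$H(Z)\ge g(\alpha)$;
\item[(b)] each $\alpha$ that extends a peak;
\item[(c)] each $\beta$ that fits some core $Z$ strongly, but fits no
$\alpha'|_{I(\alpha')}$ with $\alpha'\in X(Z)$.
\end{enumerate}

\emph{The invariant.} Let $\alpha$ survive. By (a) it extends a core $Z$
with $H(Z)\ge g(\alpha)$, and we set $Z_g(\alpha)=Z$. Suppose that a
surviving $\beta$ with $g(\beta)<g(\alpha)$ fits $Z$. Then $\beta$ fits
strongly some core $Z'$ with $H(Z')\ge H(Z)$. Indeed, either $Z'=Z$ works,
or we take $J$ from Lemma~\ref{shift} and use that $Z$ is not a peak, by
(b). By (c), $\beta$ fits $\alpha'|_{I(\alpha')}$ for some
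$\alpha'\in X(Z')$. But
\[
g(\alpha')\ \ge\ H(Z')\ \ge\ H(Z)\ \ge\ g(\alpha)\ >\ g(\beta),
\]
and both $\alpha'$ and $\beta$ had survived when we reached $g$. This
contradicts \eqref{wide}.

\emph{The losses at one gate.} Note that $|V|\le2k^3$. For each $I$, the
elements discarded in (a) with $I(\alpha)=I$ contain no sunflower on $I$.
If they did, it would be admissible, and its member with least
$g(\alpha)$ would extend a core $Z$ with $H(Z)\ge g(\alpha)$. By
Lemma~\ref{find}, the loss in (a) has probability at most
\[
|V|^{3k}k^{-11k}\ \le\ (8/k^2)^k .
\]

A core that is a peak because of $J$ is the unique maximiser of $H$ among
the cores on its $J$-line. So each $J$-line has at most one such core.
There are at most $(2|V|+1)^k$ choices of a domain and a subset $J$ of it.
Hence the loss in (b) has probability at most
\[
(2|V|+1)^k\,k/K\ \le\ k\,(5/k^7)^k .
\]

There are at most $(|V|mK+1)^k=2^{O(k^2\log k)}$ cores. By
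Lemma~\ref{robust}, the loss in (c) has probability $2^{-\Omega(k^3)}$.

\emph{Conclusion.} For large $k$, the losses in (a) and (b) over $k^k$
gates add up to less than 1, so some $\alpha$ survives to the end. The
losses in (c) add up to $2^{-\Omega(k^3)}$, which is less than
$\pi^k=2^{-O(k^2\log k)}$. Let $g$ be the output. By \eqref{fitprob}, some
surviving $\beta$ fits $Z_g(\alpha)$. Since $g(\beta)=0<1=g(\alpha)$, this
contradicts the invariant.
\end{proof}

\end{document}
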